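# The Optimal Trade-off Between Dynamic Regret, Gradient Variation, and Consensus Steps for Distributed Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that track the minimizer of an average of time-varying losses on a compact convex set. The losses are smooth and strongly convex, with bounded gradients. In each round the learners take $K$ consensus steps on a dynamic graph whose spectral gap is at least a known $\gamma\le 1/2$. Let $C_T$ be the path length of the minimizers, $V_T$ the variation of the local gradients, and $b=\min\{K^2\gamma,K\sqrt\gamma\}$. We give a deterministic algorithm with dynamic regret
$$O\Big((1+C_T)\Big(1+\frac1b\log\Big(2+\frac{\min\{V_T,bT\}}{1+C_T}\Big)\Big)\Big).$$
It does not know $C_T$, $V_T$, $T$, or the network size, and its messages hold $O(\log T)$ vectors. Earlier single-step bounds are linear in $V_T$ or carry a factor $\log T$. We also prove a matching lower bound for arbitrary algorithms. Together with two elementary upper bounds, these results determine the minimax regret, up to constants of the loss class, for budgets $1\le C\le V\le T$ on $C_T$ and $V_T$ and for networks of at most $n=\Omega(\gamma^{-2})$ learners. For schedules that do not depend on the losses, we show that $\Theta(T\log T/\sqrt\gamma)$ consensus steps are necessary and sufficient to attain the centralized rate $O(1+C_T)$ uniformly in the network size.

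## 1 Introduction

In distributed online optimization, each node of a network receives its own stream of losses, and all nodes try to follow the minimizer of the global loss. Performance is measured by the dynamic regret, which compares the decisions in round $t$ with the global minimizer $x_t^*$ of that round. This regret must grow with the path length
$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$
For smooth and strongly convex losses, a single learner achieves $O(1+C_T)$ (Mokhtari et al., 2016).

A network faces an additional difficulty: the local losses can change greatly while the global minimizer stays still. Three ways of paying for this are known.

- Gradient tracking with one consensus step per round gives $O(1+C_T+V_T)$ for unconstrained problems, where $V_T$ is the variation of the local gradients (Zhang et al., 2020).
- Spreading many consensus steps over several rounds gives $O((1+C_T)\log T)$ (Dixit et al., 2019).
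- Taking order $\log t$ consensus steps in round $t$ gives $O(1+C_T)$ (Eshraghi and Liang, 2021).

Eshraghi and Liang interpret their extra communication as the price of the improved regret. Zhang et al. give numerical evidence that $V_T$ cannot be removed from their bound. Neither work proves that its price must be paid.

In this paper, we determine the trade-off behind all three bounds, for compact domains and bounded gradients. With one consensus step per round and a constant spectral gap, the optimal regret on large networks is of order
$$C_T\log(2+V_T/C_T)\qquad\text{when }1\le C_T\le V_T\le T.$$
Thus the gradient variation cannot be removed, but its cost is only logarithmic. Theorem 7 also gives the dependence on the number of steps, the spectral gap, and the number of learners.

The upper bound is attained by an algorithm that we call Distributed Online Tracking with Age Selection (DOT-AS). Each learner holds recent, rough estimates of the minimizer along with older, accurate ones. It decides how old an estimate to play by comparing their past disagreement with the movement it has observed. The rule needs no prior knowledge of $C_T$ or $V_T$ and no agreement among the learners.

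The lower bound comes from false alarms. Without moving the global minimizer, the adversary can make a small part of the network see exactly what it would see after a real move. A learner that reacts quickly loses on the false alarms, and a learner that waits loses on the real moves. One-dimensional quadratic losses suffice for this argument.

## 2 Related Works

Path-length bounds originate with Zinkevich (2003). Bounds linear in $C_T$ for one learner are given by Mokhtari et al. (2016) and Yang et al. (2016). For networks with convex losses, Shahrampour and Jadbabaie (2018) obtain $O(\sqrt{T(1+C_T)})$.

The closest works are the three listed above, together with Sharma and Rajawat (2023). The last extends the $O(1+C_T+V_T)$ bound to a family of tracking methods and also gives bounds in squared variations. The assumptions differ among these works. The tracking analyses allow an unbounded domain, and Dixit et al. allow composite losses and intermittently connected graphs. We use the Euclidean version of the model of Eshraghi and Liang, in which the domain is compact, the local loss function is revealed, and each graph is connected.

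Nearly matching upper and lower bounds are known for the static regret of distributed learners (Wan et al., 2024; Yang et al., 2026). For a fixed objective, the optimal communication scales as $\gamma^{-1/2}$ on static networks (Scaman et al., 2017) and as $\gamma^{-1}$ on time-varying ones (Kovalev et al., 2021). Dvinskikh et al. (2026) interpolate between these rates by restarting Chebyshev iterations, as our averaging routine does. The lower bounds for a fixed objective slow the passage of information between two groups of nodes. We borrow their long paths and rewiring, but we must restrict the views of most learners at once.

Our inner iteration is a projected variant of NIDS (Li et al., 2019). The age selection rule is an online analogue of the method of Lepski (1990). The lower bound combines indistinguishable local views (Linial, 1992) with the tension between delay and false alarms in change detection (Lorden, 1971). Our short-message variant tunes a parameter with a bandit algorithm, as in Cheung et al. (2019).

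## 3 Problem Formulation

### 3.1 Network Model

There are $n$ learners, connected in round $t$ by an undirected graph $\mathcal G_t$. In that round, learner $i$ plays $x_{i,t}$ from a compact convex set $\mathcal X\subset\mathbb R^d$. It then receives its local loss $f_{i,t}$, which it may store and differentiate at any point. The round ends with $K\ge1$ *consensus steps*. In each step, every learner sends one message to each of its neighbors.

Each graph has a symmetric doubly stochastic weight matrix $W^t$, supported on its edges and the diagonal. Symmetry is no restriction, since replacing $W$ by $(W+W^\top)/2$ does not increase the second singular value $\sigma_2(W)$. Our lower bounds allow any computation, any message size, shared randomness, and advance knowledge of all graphs.

### 3.2 Distributed Online Optimization

The global loss is $f_t=\frac1n\sum_i f_{i,t}$, and $x_t^*$ is its minimizer on $\mathcal X$. The dynamic regret is
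$$\mathrm{Reg}_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big).$$
We use the gradient variation of Zhang et al. (2020), normalized by the network size:
$$V_T=\sum_{t=2}^T\Big(\frac1n\sum_{i=1}^n\|\nabla f_{i,t}(x_t^*)-\nabla f_{i,t-1}(x_{t-1}^*)\|^2\Big)^{1/2}.$$

### 3.3 Preliminaries

Vector norms are Euclidean, and matrix norms are spectral. For a stacked vector $\mathbf x=(x_1,\dots,x_n)$, write $\|\mathbf x\|_n^2=\frac1n\sum_i\|x_i\|^2$. Let $\mathbf J=\mathbf 1\mathbf 1^\top/n$, and let $\Pi_{\mathcal X}$ be the projection onto $\mathcal X$. The integers $1,2,4,\dots$ are called *dyadic*.

Suppose that $\sigma_2(W^t)\le\sigma=1-\gamma$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. In $k$ steps, each carrying one vector, the learners can apply the matrix $Q_k^t=\mathsf T_k(W^t/\sigma)/\mathsf T_k(1/\sigma)$. It satisfies
$$\|Q_k^t-\mathbf J\|\le\frac1{\cosh(k\sqrt{2\gamma})}\le\exp\Big(-\frac12\min\{k^2\gamma,k\sqrt\gamma\}\Big).\tag{1}$$
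The first inequality uses $|\mathsf T_k|\le1$ on $[-1,1]$ and $\cosh\sqrt{2\gamma}\le e^\gamma\le1/\sigma$. The second holds because $\log\cosh(\sqrt2y)$ is convex, vanishes at zero, and is at least $y^2/2$ on $[0,1]$. We call
$$b=\min\{K^2\gamma,\;K\sqrt\gamma\}$$
the *mixing rate* of a round.

## 4 Distributed Online Tracking with Age Selection

### 4.1 Algorithm Description

The algorithm uses the smoothness constant $\beta$ and the gap $\gamma$ from Assumptions 1 and 2 below. Set
$$\eta=\beta^{-2},\quad \rho=\sqrt{1-\beta^{-2}},\quad \theta=\frac{1+\rho}2,\quad \alpha=\frac{1-\rho}4,\quad \varepsilon=\frac\alpha4.$$

**Blocks.** A *mixing* is multiplication by a matrix $Q$ with $Q\mathbf J=\mathbf JQ=\mathbf J$ and $\|Q-\mathbf J\|\le\varepsilon$. We divide time into blocks of $h$ rounds, each containing $m$ mixings. Let $K_0=\lceil2\log(1/\varepsilon)/\sqrt\gamma\rceil$.

- If $K\ge K_0$, take $h=1$, $m=\lfloor K/K_0\rfloor$, and $Q=Q_{K_0}^t$.
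- Otherwise, take $h=\lceil2\log(1/\varepsilon)/b\rceil$ and $m=1$, and let $Q$ be the product of the matrices $Q_K^t$ in the block.

Both choices are valid by (1). In both cases,
$$1/b\le h=O(1+1/b),\qquad h/m=O(1/b).\tag{2}$$
Let $\tau_s$ be the first round of block $s$, and put $\vartheta=\theta^m$.

**Jobs.** A *state* is a pair $(\mathbf x,\mathbf w)$ of primal and dual variables with $x_i\in\mathcal X$ and $\sum_iw_i=0$. One iteration on local losses $f_1,\dots,f_n$ uses one mixing:
$$u_i=x_i-\eta\nabla f_i(x_i),\qquad \mathbf z=Q(\mathbf u+\mathbf w),\qquad x_i^+=\Pi_{\mathcal X}(z_i),\qquad w_i^+=z_i-u_i.\tag{3}$$
Job $s$ starts in block $s$ and applies (3) to the losses of round $\tau_s$, with $m$ iterations per block. Its initial state is the state of job $s-1$ after one block. Job 1 starts from the *cold state* $x_i=x_0$, $w_i=0$, for a fixed $x_0\in\mathcal X$.

Job $s$ stops after $\bar k_s$ blocks, where $\bar k_s$ is the least positive integer with $\vartheta^{\bar k_s}\le s^{-2}$. Let $y_{i,s}^k$ be its primal variable at learner $i$ after $\min\{k,\bar k_s\}$ blocks. We call $k$ the *age* of this estimate. It is available at the start of block $s+k$. At most $\bar k_s=O(1+\log s)$ jobs run in block $s$, and each contributes one vector to each message.

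**Age selection.** Fix a learner and omit its index. At the start of block $s\ge2$, it computes
$$\hat P_s=1+\sum_{r=2}^{s-1}\|y_r^{s-r}-y_{r-1}^{s-r+1}\|,\qquad D_s(k)=\sum_{r=1}^{s-2k}\|y_r^k-y_r^{2k}\|.\tag{4}$$
The first quantity estimates the path length from the latest output of every job. The second records how much the estimates of age $k$ were later corrected.

A dyadic age $k$ is *rejected* if $kD_s(k)>\hat P_s$. Let $k_s$ be twice the largest rejected age, or $1$ if no age is rejected. The learner plays $y_{s-k_s}^{k_s}$. A rejected age satisfies $s-2k\ge1$, so this estimate exists.

> **Algorithm 1: DOT-AS at learner $i$**
>
> **Input:** $\beta$, $\gamma$, $K$, and $x_0\in\mathcal X$.
>
> For each block $s=1,2,\dots$:
> 1. If $s=1$, play $x_0$ throughout the block. Otherwise, compute $k_s$ from (4) and play $y_{i,s-k_s}^{k_s}$ throughout the block.
> 2. When $f_{i,\tau_s}$ is revealed, start job $s$.
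> 3. Apply $m$ iterations of (3), in parallel, to every job $r\le s$ with $s-r<\bar k_r$.

### 4.2 Dynamic Regret Upper Bounds

*Assumption 1.* The set $\mathcal X$ has diameter $1$. On $\mathcal X$, every $f_{i,t}$ is $1$-strongly convex and has a $\beta$-Lipschitz gradient of norm at most $G$, where $\beta,G\ge1$.

*Assumption 2.* For some $\gamma\in(0,1/2]$, we have $\sigma_2(W^t)\le1-\gamma$ for all $t$.

The unit diameter and unit strong convexity are obtained by rescaling. The symbols $O$, $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $\beta$ and $G$, unless stated otherwise.

We measure the distance between two states by $\|\mathbf x-\mathbf x'\|_n+\alpha\|\mathbf w-\mathbf w'\|_n$.

**Lemma 1.** *Under Assumption 1, iteration (3) on the losses of round $t$ maps states to states and has the fixed point*
$$x_i=x_t^*,\qquad w_i=\eta\big(\nabla f_{i,t}(x_t^*)-\nabla f_t(x_t^*)\big).$$
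*Suppose that two states at distance $\Phi$ are updated with the same mixing, using local losses that differ at no more than a fraction $\pi$ of the learners. Then their new distance is at most $\theta\Phi+3G\sqrt\pi$.*

The proof is given in App. A. The lemma implies that the total error at age $k$ decays geometrically in $k$. However, this holds only on average over the network, and a given learner cannot tell whether its own estimates are accurate. The next lemma therefore makes no accuracy assumption.

**Lemma 2.** *Let $y_r^k$ and $\hat y_r$, for $r,k\ge1$, be arbitrary points of a set of diameter $1$. Fix $S$ and define*
$$P_s=1+\sum_{r=2}^s\|\hat y_r-\hat y_{r-1}\|,\qquad F(k)=\sum_{r=1}^S\sup_{l\ge k}\|y_r^l-\hat y_r\|.$$
*For every dyadic $q$, the age selection rule satisfies*
$$\sum_{s=2}^S\|y_{s-k_s}^{k_s}-\hat y_s\|\le15qP_S+18\sum_{\text{dyadic }k\ge q}k^2F(k).$$

The proof treats young and old ages separately. A young age is used only while its recorded corrections are small compared with the observed path. An old age $2k$ is used only when $k$ is rejected, which shows that the true path so far is short compared with $kF(k)$. The details are given in App. B.

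**Theorem 3.** *Under Assumptions 1 and 2, DOT-AS satisfies, for every $T$,*
$$\mathrm{Reg}_T\le\frac Gn\sum_{i,t}\|x_{i,t}-x_t^*\|\lesssim(1+C_T)\Big(1+\frac{\log\Lambda_T}b\Big),\qquad \Lambda_T=2+\frac{\min\{V_T,bT\}}{1+C_T}.\tag{5}$$

The proof is given in App. C.

*Remark 1.* For $K=1$ and fixed $\gamma$, (5) implies both $O(1+C_T+V_T)$ and $O((1+C_T)\log T)$, since $V_T\le2GT$. It can be much smaller than either. If $C_T=\sqrt T$ and $V_T=\sqrt T\log T$, both earlier bounds are of order $\sqrt T\log T$, whereas (5) is of order $\sqrt T\log\log T$. For $K=\lceil\log T/\sqrt\gamma\rceil$, (5) is $O(1+C_T)$.

The logarithmic message size of DOT-AS serves only to adapt to $C_T$ and $V_T$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If bounds $C_T\le C$ and $V_T\le V$ are known, a deterministic algorithm with one vector per message satisfies (5) with $C,V$ in place of $C_T,V_T$.*

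*(b) There is an algorithm with shared randomness, and with three vectors and one scalar per message, that does not know $C_T$, $V_T$, $T$, or $n$. For losses and graphs fixed in advance, it satisfies*
$$\mathbb E\,\mathrm{Reg}_T\lesssim(1+C_T)\Big(1+\frac{\log\Lambda_T}b\Big)+\Big(1+\frac1b\Big)\log^4(2T).$$

The proof is given in App. D.

### 4.3 Matching Lower Bound

Consider a window of $L$ consecutive rounds, numbered $1,\dots,L$. Define the *influence sets*
$$I_1(i)=\{i\},\qquad I_{t+1}(i)=\bigcup_{j:\ \mathrm{dist}_{\mathcal G_t}(i,j)\le K}I_t(j).$$
Among the losses of this window, only those of learners in $I_t(i)$ can affect $x_{i,t}$.

*Definition 1.* The window is *$M$-deceptive* if there are sets $Z_1,\dots,Z_M$, each of at most $n/2$ learners, with the following property. For every $t\le L$, at least $n/2$ learners $i$ have $I_t(i)$ contained in one of these sets. Repeated sets are allowed.

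**Lemma 5.** *Suppose that rounds $1,\dots,T$ contain $N$ disjoint $M$-deceptive windows of length $L$. Let $N_1\ge N/M$ be a positive integer, and let $0<\delta\le1/2$. For every algorithm, there are losses $f_{i,t}(x)=\frac12\|x-a_{i,t}\|^2$ with $a_{i,t}\in\mathcal X$ such that*
$$C_T\le2\delta N_1,\qquad V_T\le4\delta N,\qquad \mathbb E\,\mathrm{Reg}_T\ge\frac{\delta^2NL}{32M}.$$

The proof is given in App. E. It remains to construct long deceptive windows with a prescribed spectral gap.

**Lemma 6.** *Let $M_0=24\cdot9^4$. For all integers $M\ge M_0$ and $K\ge1$ and all $\gamma\in(0,1/2]$, there is an $M$-deceptive window that satisfies Assumption 2, has at most $72M^2/\gamma$ learners, and has length $L\gtrsim1+(\log M)/b$.*

When $K^2\gamma$ is bounded below, we replace the edges of an expander by long paths. For smaller $K^2\gamma$, we rewire the network in every round and group the learners by how far their information extends in the expander. Keeping the group sizes geometrically decreasing preserves the spectral gap. The details are given in App. F.

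Let $\mathcal R$ be the minimax expected regret over all networks of at most $n$ learners and all losses that satisfy Assumptions 1 and 2, $C_T\le C$, and $V_T\le V$. Here the losses and graphs are fixed in advance, and the algorithms take $K$ consensus steps per round with unrestricted messages.

**Theorem 7.** *There is an absolute constant $n_0$ such that, for all $K\ge1$, $\gamma\in(0,1/2]$, $n\ge n_0/\gamma^2$, and $1\le C\le V\le T$,*
$$\mathcal R\asymp\min\Big\{T,\;C\Big(1+\frac{\log\min\{n,\Lambda\}}{\min\{K^2\gamma,K\sqrt\gamma\}}\Big)\Big\},\qquad \Lambda=2+\frac{\min\{V,bT\}}C.$$

The proof is given in App. G.

*Remark 2.* For $n\ge\Lambda$, the optimal order is attained by DOT-AS without knowledge of the budgets, and by the one-vector method of Theorem 4(a) with that knowledge. For $n<\Lambda$, our upper bound forwards entire loss functions.

*Remark 3.* The lower bound holds on every $\mathcal X$, including an interval. It also holds for the larger variation $\sum_t\max_i\sup_x\|\nabla f_{i,t}(x)-\nabla f_{i,t-1}(x)\|$, since the proof of Lemma 5 bounds this quantity too.

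## 5 Discussion

*Bounded-degree networks.* The logarithm is not an artifact of specially built graphs. Suppose that all graphs have degree at most $\Delta\ge2$, so that $|I_t(i)|\le(\Delta+1)^{K(t-1)}$. For $4\le M\le n$, set
$$L=1+\Big\lfloor\frac{\log(M/4)}{K\log(\Delta+1)}\Big\rfloor.$$
Split the learners into $M$ groups of size at most $2n/M$. The union of $I_L(i)$ over a group has at most $n/2$ members, so every window of length $L$ is $M$-deceptive. The lower bound of App. G then applies with $K\log(\Delta+1)$ in place of $b$.

Hence, on every sequence of bounded-degree graphs with a constant gap and $n\ge M_0$ nodes, the minimax regret for $1\le C\le V\le T$ is of order
$$C\Big(1+\frac{\log\min\{n,\,2+V/C\}}K\Big).$$
Here the constants also depend on $\Delta$ and $\gamma$.

*Total communication.* The guarantee of Eshraghi and Liang (2021) has the form $O(\sqrt n+C_T)$ and uses $O(T\log T/\gamma)$ consensus steps on a nonuniform schedule. No prescribed schedule can remove the logarithm from such a guarantee.

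**Corollary 8.** *Fix $\gamma\in(0,1/2]$ and $A,a\ge1$. Let an algorithm take $K_t\ge0$ steps in round $t$, on a deterministic schedule that may depend on $T$ and the network but not on the losses. Suppose that $\mathbb E\,\mathrm{Reg}_T\le A(n^a+C_T)$ for all static networks and all losses that satisfy Assumptions 1 and 2. Then, for all sufficiently large $T$, on some such network,*
$$\sum_{t=1}^TK_t\gtrsim\frac{T\log T}{aA\sqrt\gamma}.$$

The proof is given in App. G. By Remark 1, $O(T\log T/\sqrt\gamma)$ steps suffice, even on time-varying networks.

*Scope.* We have not optimized the dependence on $\beta$ and $G$, and Theorem 7 does not cover $V<C$. We do not know whether the additive term in Theorem 4(b) is necessary.

## 6 Conclusion

For smooth strongly convex losses on a compact set, and for the parameter range of Theorem 7, we have determined how dynamic regret depends on path length, gradient variation, and consensus steps. On large networks, the cost of one unit of movement is the time needed to distinguish it from a false alarm. This time is logarithmic in the number of false alarms that the adversary can afford per real move. DOT-AS attains the resulting rate without knowing that number.

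## Appendix A. Proof of Lemma 1

A mixing preserves averages, so $\sum_iw_i^+=\sum_iw_i=0$. At the stated point, every $u_i+w_i$ equals $x_t^*-\eta\nabla f_t(x_t^*)$. The mixing leaves this common vector unchanged, and its projection is $x_t^*$. The point is therefore fixed.

Let a tilde denote the difference between the two executions, and put $r=\|\tilde{\mathbf x}\|_n$ and $e=\|\tilde{\mathbf w}\|_n$. The map $x\mapsto x-\eta\nabla f_i(x)$ has Lipschitz constant at most $\sqrt{1-2\eta+\eta^2\beta^2}=\rho$. Since $\eta\le1$,
$$\|\tilde{\mathbf u}\|_n\le\rho r+2G\sqrt\pi.$$
We have $\|Q\|\le1$. Also $\|Q\tilde{\mathbf w}\|_n\le\varepsilon e$, because $\tilde{\mathbf w}$ has mean zero. The projection is nonexpansive, and $\tilde{\mathbf w}^+=(Q-I)\tilde{\mathbf u}+Q\tilde{\mathbf w}$. Thus
$$r^+\le\|\tilde{\mathbf u}\|_n+\varepsilon e,\qquad e^+\le2\|\tilde{\mathbf u}\|_n+\varepsilon e.$$
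Using $\alpha\le1/4$ and $\theta\ge1/2$, we obtain
$$r^++\alpha e^+\le(\rho+2\alpha)r+(1+\alpha)\varepsilon e+3G\sqrt\pi\le\theta(r+\alpha e)+3G\sqrt\pi.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Throughout this proof, $k$ is dyadic and $2\le s\le S$.

**Blocks with $k_s>q$.** Fix $k\ge q$ and consider the blocks with $k_s=2k$. If there are any, let $s'$ be the last. Age $k$ is rejected at $s'$, so
$$\hat P_{s'}<kD_{s'}(k)\le2kF(k).$$
Every job $r\le s'-2k$ enters $\hat P_{s'}$ with age at least $2k$. Therefore
$$P_{s'-2k}\le\hat P_{s'}+2F(k)\le4kF(k).$$
Now sum $\|\hat y_s-\hat y_{s-2k}\|$ over these blocks. Those with $s>s'-2k$ contribute at most $2k$. The others contribute at most $2k(P_{s'-2k}-1)$, since each increment of $\hat y$ is counted at most $2k$ times. The sum is thus at most $8k^2F(k)$.

The terms $\|y_{s-2k}^{2k}-\hat y_{s-2k}\|$ sum to at most $F(k)$. Hence the blocks with $k_s>q$ contribute at most $9\sum_{k\ge q}k^2F(k)$ in total.

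**Blocks with $k_s\le q$.** The terms $\|\hat y_s-\hat y_{s-k_s}\|$ sum to at most $qP_S$. With $r=s-k_s$, the remaining error satisfies
$$\|y_r^{k_s}-\hat y_r\|\le\sum_{k_s\le k<q}\|y_r^k-y_r^{2k}\|+\|y_r^q-\hat y_r\|.\tag{6}$$
A given $r$ arises from at most $1+\log_2k$ blocks with $k_s\le k$. In particular, the last terms of (6) sum to at most $(1+\log_2q)F(q)\le qF(q)$.

For every $s$, fewer than $q$ jobs enter $\hat P_s$ with age below $q$. Hence
$$\hat P_s\le P_S+2\sum_{r<s}\|y_r^{s-r}-\hat y_r\|\le P_S+2q+2F(q).\tag{7}$$
Fix $k<q$, and let $s'$ be the last block with $k_{s'}\le k$, if one exists. Age $k$ is not rejected at $s'$. Sum the $k$-th term of (6) over the blocks with $k_s\le k$. Those with $s>s'-2k$ contribute at most $2k$. The others have $r\le s'-2k$, so they contribute at most
$$(1+\log_2k)D_{s'}(k)\le\frac{1+\log_2k}k\,\hat P_{s'}.$$
The sum of $(1+\log_2k)/k$ over all dyadic $k$ is $4$. By (7) and $P_S\ge1$, the blocks with $k_s\le q$ contribute at most
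$$qP_S+qF(q)+2q+4\big(P_S+2q+2F(q)\big)\le15qP_S+9q^2F(q).$$
Adding the two cases proves the lemma. $\blacksquare$

## Appendix C. Proof of Theorem 3

For the analysis, extend the instance past round $T$ by repeating its last losses and graph. Let $S=\lceil T/h\rceil$, so that $S\le1+bT$ by (2).

Let $d_s$ be the distance between the fixed points of rounds $\tau_{s-1}$ and $\tau_s$, and put $B=\sum_{s\ge2}d_s$. Subtracting the mean of a stacked vector does not increase $\|\cdot\|_n$, so $B\le C_T+V_T$. Every fixed point is within $2G$ of every other fixed point and of the cold state. At most $S$ of the $d_s$ are nonzero, so also $B\le2GS$. Consequently,
$$2G+B\le2G(1+C_T)\Lambda_T.\tag{8}$$

Let $a_s$ be the initial distance of job $s$ from its fixed point. Lemma 1 gives $a_1\le2G$ and $a_s\le\theta a_{s-1}+d_s$. Hence
$$a_s\lesssim1,\qquad\sum_sa_s\lesssim(1+C_T)\Lambda_T.$$
Let $\hat y_{i,s}=y_{i,s}^{\bar k_s}$ be the final output of job $s$. By Lemma 1 again,
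$$\frac1n\sum_i\|\hat y_{i,s}-x_{\tau_s}^*\|\le\frac{a_s}{s^2},\qquad\frac1n\sum_i\|y_{i,s}^k-\hat y_{i,s}\|\le2\vartheta^ka_s.\tag{9}$$
The second inequality is trivial for $k\ge\bar k_s$, where its left side is zero.

Apply Lemma 2 at each learner. Bounding the supremum in $F$ by a sum and using (9), we get
$$\frac1n\sum_iP_{i,S}\lesssim1+C_T,\qquad\frac1n\sum_iF_i(k)\lesssim\vartheta^k(1+C_T)\Lambda_T.$$
Moreover, $\sum_{k\ge q}k^2\vartheta^k\le\vartheta^{q/2}\sum_kk^2\theta^{k/2}\lesssim\vartheta^{q/2}$. Choose $q$ to be the least dyadic integer with $\vartheta^{q/2}\le1/\Lambda_T$. Lemma 2 and (9) then give
$$\frac1n\sum_i\sum_{s=1}^S\|x_{i,\tau_s}-x_{\tau_s}^*\|\lesssim q(1+C_T).$$
Decisions are constant within a block. The movement of the minimizer within blocks adds at most $hC_T$ to the total tracking error. This error is therefore $O(hq(1+C_T))$.

Finally, $q\lesssim1+(\log\Lambda_T)/m$ and $\Lambda_T\ge2$. By (2), $hq\lesssim1+(\log\Lambda_T)/b$. $\blacksquare$

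## Appendix D. Proof of Theorem 4

**Part (a).** The *method of period $q$* keeps a single state, initially cold, and groups the blocks into periods of $q$ blocks. Throughout a period, each learner plays the primal variable that it held at the start of the period. Meanwhile the learners iterate (3) on the losses of the first round of the period.

Let $d'_j$ be the distance between the fixed points of periods $j-1$ and $j$. After period $r$, the distance to the fixed point of that period is at most
$$2G\vartheta^{qr}+\sum_{j=2}^r\vartheta^{q(r-j+1)}d'_j.$$
The result is played in period $r+1$, within $2q$ blocks of the losses that produced it.

Call $\frac1n\sum_i\|x_{i,\tau_s}-x_{\tau_s}^*\|$ the *error of block $s$*. For any $r_0\ge0$, the errors of the blocks after the first $r_0$ periods sum to
$$O\big(q(\vartheta^{qr_0}+\vartheta^qB'+C')\big),\tag{10}$$
where $B'$ and $C'$ are the parts of $B$ and $C_T$ accrued while the method runs. Take $r_0=0$, and choose $q$ as in App. C with $C,V$ in place of $C_T,V_T$. Inequality (8) and the last steps of App. C prove (a).

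**Part (b).** We use the following result of Foster et al. (2016). For $J$ arms, at most $E\ge2$ rounds, and any fixed table of losses in $[0,1]$, there is a bandit algorithm whose expected loss is at most twice that of the best arm plus $O(J\log E)$.

*The algorithm.* Run successive phases with $E=2,4,8,\dots$. A phase has $E$ epochs of $L$ blocks, where $L$ is the least dyadic integer with $\theta^L\le E^{-6}$. The arms are the dyadic periods $q\le L$. In the first epoch, play $x_0$. Using arm $q$ in epoch $e\ge2$ means starting the method of period $q$ cold at the beginning of epoch $e-1$ and playing its decisions in epoch $e$. At most two such runs are active at a time.

For each $e\ge2$, the shared randomness selects a uniform block $s_e$ of epoch $e$ and an independent uniform $U_e\in[0,1]$. The learners evaluate the epoch as follows.

1. In epoch $e+1$, they iterate (3) from the cold state on the losses of round $\tau_{s_e}$. This gives estimates $\hat x_i$ of its minimizer with mean error $O(E^{-6})$.
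2. In epoch $e+2$, they mix the scalars $\|x_{i,\tau_{s_e}}-\hat x_i\|$, whose exact average we call $c_e$. This gives values $c_{i,e}$ with $\frac1n\sum_i|c_{i,e}-c_e|\le E^{-6}$.
3. Learner $i$ records the bit $\mathbf 1\{U_e\le c_{i,e}\}$ as the bandit loss of epoch $e$.

The bit arrives in time to choose the arm of epoch $e+4$. Each learner simulates four copies of the bandit algorithm, one for each residue of $e$ modulo $4$, using its own bits and the shared randomness. Evaluations that are unfinished at the end of a phase are dropped. Messages hold three vectors and one scalar.

*Agreement.* Let $q_e$ be the arms that the bandit copies would select from the bits $\mathbf 1\{U_e\le c_e\}$. Let $\pi$ be the fraction of learners that ever record a different bit during the phase. Since $U_e$ is independent of $(c_{i,e},c_e)$, we have $\mathbb E\pi\le E^{-5}$, and hence $\mathbb E\sqrt\pi\le E^{-5/2}$.

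A learner with the wrong arm still executes (3), but possibly on a different stored loss. By Lemma 1, the actual run stays within $O(\sqrt\pi)$ of the ideal run in which everyone uses $q_e$. The actual decisions therefore differ from the ideal ones by $O(\sqrt\pi)$ on average over the learners.

*Regret.* Let $\ell_s(q)$ be the error of block $s$ in the ideal run with arm $q$. Let $\bar\ell_e(q)$ be its average over epoch $e$. These numbers are deterministic, and
$$|c_e-\ell_{s_e}(q_e)|\lesssim\sqrt\pi+E^{-6}.$$
The variable $U_e$ is independent of the left side. Thus, except with probability $O(E^{-3/2})$, the arms $q_e$ are those selected on the loss table $\mathbf 1\{U_e\le\ell_{s_e}(q)\}$.

This table is independent of the internal randomness of the bandit copies, and its rows are independent with means $\bar\ell_e(q)$. So for every arm $q'$, the expected sum of the actual block errors in the phase is at most
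$$2L\sum_{e=2}^E\bar\ell_e(q')+O\big(L(1+\log L)\log E\big).\tag{11}$$
Take $q$ from App. C, and put $q'=\min\{q,L\}$. Let $B'$ and $C'$ now refer to the phase. Apply (10) to each run with $r_0=L/q'$. Each epoch belongs to at most two runs, and $\vartheta^LB'\le2GLE^{-5}\lesssim1$. Hence (11) is
$$O\big(q(C'+\vartheta^qB')+\log^3E\big).$$
Only $O(\log(2T))$ phases begin by round $T$, and each has $E\le2T$. Summing over them and using (8) gives $O(q(1+C_T)+\log^4(2T))$. Passing from blocks to rounds as in App. C completes the proof. $\blacksquare$

## Appendix E. Proof of Lemma 5

Let $p$ be the midpoint of a diameter of $\mathcal X$, and let $v$ be a unit vector along that diameter. In each window, the points $a_{i,t}$ are constant in time and follow one of these scenarios.

- *Move:* every point is $p+\delta v$.
- *False alarm $u$:* the points are $p+\delta v$ on $Z_u$ and $p-\delta\frac{|Z_u|}{n-|Z_u|}v$ elsewhere.
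- *Quiet:* every point is $p$.

All these points lie in $\mathcal X$, so Assumption 1 holds. The minimizer is $p+\delta v$ in a move and $p$ otherwise. In all cases, $f_t(x)-f_t(x_t^*)=\frac12\|x-x_t^*\|^2$.

In each window, independently of the algorithm, choose the move and each of the $M$ false alarms with probability $1/(2M)$ each. Choose the quiet scenario with the remaining probability. Once $N_1$ moves have occurred, make all later windows quiet. Rounds outside the windows are also quiet.

Then $C_T\le2\delta N_1$. The losses change at most $2N$ times. Each change adds at most $2\delta$ to $V_T$, and likewise to the variation in Remark 3. Hence both variations are at most $4\delta N$.

The expected number of moves is at most $N/(2M)\le N_1/2$. By Markov's inequality, each window starts before the cap is reached with probability at least $1/2$. Condition on such a history and on the randomness of the algorithm.

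If $I_t(i)\subseteq Z_u$, learner $i$ plays the same point $x$ in round $t$ under the move and under false alarm $u$. Its conditional expected regret in that round is therefore at least
$$\frac1{2M}\cdot\frac{\|x-p-\delta v\|^2+\|x-p\|^2}2\ge\frac{\delta^2}{8M}.$$
This applies to at least half of the learners in each of the $NL$ rounds. The expected regret is thus at least $\delta^2NL/(32M)$, and some fixed loss sequence gives at least this value. $\blacksquare$

## Appendix F. Proof of Lemma 6

### F.1 Hubs and tubes

Partition the learners into nonempty *hubs* and *tubes*. A tube $e$ consists of $\ell$ layers of equal size and joins two distinct hubs $c_e$ and $c'_e$. The hubs and layers are called *cells*. Each cell is a clique. Consecutive cells along a tube, including its two end hubs, are completely joined. Distinct hubs are thus at distance at least $\ell+1$.

Write $|c|$ and $|e|$ for numbers of learners. Suppose that the following conditions hold for some $\Gamma\ge1$.

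(i) The tubes touching a hub $c$ have total size at most $2|c|$.

(ii) For every real function $\phi$ on the hubs, there is a number $\mu$ with
$$\sum_c|c|(\phi(c)-\mu)^2\le\Gamma\sum_e|e|\big(\phi(c_e)-\phi(c'_e)\big)^2.$$

We claim that the graph has a weight matrix with
$$1-\sigma_2(W)\ge\frac1{56\Gamma\ell^2}.\tag{12}$$

For $i$ and $j$ in consecutive cells $A$ and $A'$ along $e$, set $W_{ij}=|e|/(4\ell|A||A'|)$. By (i), these entries use at most half the weight of any row. Spread the rest of each row uniformly over its own cell. The resulting matrix is symmetric and doubly stochastic.

This matrix annihilates vectors with mean zero on every cell. On vectors that are constant on cells, it acts as a reversible chain with holding probability at least $1/2$. Its eigenvalues are therefore nonnegative, and it suffices to consider vectors $\phi$ that are constant on cells.

Let $\mathcal E_e$ be the sum of the $\ell+1$ squared differences of $\phi$ along $e$. Then
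$$\phi^\top(I-W)\phi=\frac1{4\ell}\sum_e|e|\mathcal E_e.$$
Any two cells along $e$ have squared difference at most $2\ell\mathcal E_e$. By (i) and (ii),
$$\sum_i(\phi_i-\mu)^2\le5\sum_c|c|(\phi(c)-\mu)^2+4\ell\sum_e|e|\mathcal E_e\le14\Gamma\ell\sum_e|e|\mathcal E_e.$$
This proves (12).

We also use the Margulis–Gabber–Galil expanders. For every $k\ge2$, there is an 8-regular multigraph on $k^2$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$ (Hoory et al., 2006, Section 8). Let $H$ be this graph for $k=\lfloor\sqrt M\rfloor$, so that $M/4\le|H|\le M$. Every function $\phi$ on $H$ with mean $\mu$ satisfies
$$\sum_u(\phi(u)-\mu)^2\le2\sum_{\{u,u'\}\in E(H)}(\phi(u)-\phi(u'))^2.\tag{13}$$
Put $R=\lfloor\log_9(M/24)\rfloor\ge4$. Every ball $B_H(u,R)$ has at most $9^R\le|H|/6$ vertices.

### F.2 A static network

First let $\gamma\le1/448$, and put $\ell=\lfloor(448\gamma)^{-1/2}\rfloor$. Replace each vertex of $H$ by a hub of $4\ell$ learners, and each edge that is not a loop by a tube of $\ell$ learners. Condition (i) holds, and (13) gives (ii) with $\Gamma=8$. By (12), the gap is at least $\gamma$. The number of learners is between $4\ell|H|$ and $8\ell|H|$.

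Assign each hub to its vertex and each tube to one of its endpoints. Let $Z_u$ consist of the learners assigned to $B_H(u,R)$. Then $|Z_u|\le12\ell\,9^R\le n/2$.

Every learner is within distance $\ell$ of the hub to which it is assigned. So if $i$ is assigned to $u$, all learners within distance $(R-2)\ell$ of $i$ lie in $Z_u$.

For $\gamma>1/448$, use $\ell=1$ and replace $W$ by $W^{448}$, with the corresponding graph. Its second singular value is at most $1/e\le1-\gamma$, and distances shrink by a factor of at most $448$.

In both cases, we obtain a static network with $O(M/\sqrt\gamma)$ learners and an absolute constant $c_1>0$ such that
$$\text{every ball of radius at most }c_1(\log M)/\sqrt\gamma\text{ lies in some }Z_u.\tag{14}$$
This gives an $M$-deceptive window of length $1+\lfloor c_1(\log M)/(K\sqrt\gamma)\rfloor$. It proves the lemma whenever $K^2\gamma$ is bounded below by an absolute constant.

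### F.3 A time-varying network

Let $\omega\ge1$ be an integer, to be chosen below, and put $\nu=36K\omega\,2^{R+1}$. There are $n=\nu|H|$ learners. Each carries a label $(u,j)$, consisting of a vertex of $H$ and a *level* $j\in\{0,\dots,R+1\}$.

The window has $R$ stages $p=0,\dots,R-1$, each of $\omega$ rounds. At the start of stage $p$, no learner has level below $p$, and the number of learners labeled $(u,j)$ is
$$n_j=\nu2^{p-j-1}\quad(p\le j\le R),\qquad n_{R+1}=n_R.\tag{15}$$

**The graph of one round.** For each $u$ and each $p\le j\le R$, form nine tubes from the learners labeled $(u,j)$. Each tube has $\ell=K$ layers and $n_j/(36\omega)$ learners, which is a multiple of $K$. The remaining learners with that label form hub $(u,j)$. All learners labeled $(u,R+1)$ form hub $(u,R+1)$.

The nine tubes join hub $(u,j)$ to the hubs $(u',j+1)$, where $u'$ runs over $u$ and its eight neighbors, counted with multiplicity. After the round, the learners in each tube take the label $(u',j+1)$ of its far end.

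**Group sizes.** In each round, a label of level $j\le R$ loses $n_j/(4\omega)$ learners. A label of level $j>p$ gains $n_{j-1}/(4\omega)\le n_j/(2\omega)$ learners. Throughout the stage, hub $(u,j)$ therefore has between $3n_j/4$ and $3n_j/2$ learners. The tubes touching it have at most $3n_j/4$ learners in total. Condition (i) follows.

Each vertex is still carried by exactly $\nu$ learners. At the end of the stage, for $j>p$, the number with vertex $u$ and level at least $j$ is $\frac54\nu2^{p-j}$. The next stage requires $2\nu2^{p-j}$ such learners. We can thus restore (15) by raising some levels, without changing any vertices.

Since $p\le R-1$, at most a fraction $5/16$ of the learners has level $R+1$ at any time in the window.

**Influence sets.** Let $Z(u,j)$ be the set of learners whose initial vertex lies in $B_H(u,j)$. We claim that a learner labeled $(u,j)$ with $j\le R$ at the start of round $t$ has $I_t(i)\subseteq Z(u,j)$.

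This holds initially, and raising a level preserves it. Note that $Z(u,j)\subseteq Z(u',j+1)$ whenever $u'$ equals or neighbors $u$.

In $K$ steps, a hub learner hears only from its own hub and the tubes touching it. These carry its own label, or a label one level lower at an equal or adjacent vertex. The claim is therefore preserved for hub learners.

A learner in a tube from $(u,j)$ to $(u',j+1)$ hears only from these two hubs and the tubes touching them. If $j+1\le R$, all their influence sets lie in $Z(u',j+1)$. If $j=R$, there is nothing to prove.

This establishes the claim. Since $|Z(u,R)|\le n/6$, the window is $M$-deceptive.

**Spectral gap.** Given $\phi$ on the hubs, write $\phi_j=\phi(\cdot,j)$. Let $\mathcal D_j$ be the sum of the squared differences between the end hubs of all tubes from level $j$ to level $j+1$. The tubes with $u'=u$ give $\|\phi_{j+1}-\phi_j\|^2\le\mathcal D_j$.

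For an edge $\{u,u'\}$ of $H$, both $(u,p)$ and $(u',p)$ are joined to $(u',p+1)$. Hence (13) gives $\|\phi_p-\mu\mathbf 1\|^2\le32\mathcal D_p$, where $\mu$ is the mean of $\phi_p$. Since $n_j\le2^{1-(j-l)}n_l$ for $l\le j$, the triangle inequality yields
$$\sqrt{n_j}\,\|\phi_j-\mu\mathbf 1\|\le7\sqrt2\sum_{l=p}^{\min\{j,R\}}2^{-(j-l)/2}\sqrt{n_l\mathcal D_l}.$$
By Young's convolution inequality,
$$\sum_jn_j\|\phi_j-\mu\mathbf 1\|^2=O\Big(\sum_ln_l\mathcal D_l\Big),$$
with an absolute constant. The hubs of level $j$ have size at most $3n_j/2$, and the tubes leaving level $l$ have size $n_l/(36\omega)$. Thus (ii) holds with $\Gamma=O(\omega)$. By (12), the gap is at least $c_2/(\omega K^2)$ for an absolute constant $c_2\in(0,1)$.

If $K^2\gamma\le c_2$, take $\omega=\lfloor c_2/(K^2\gamma)\rfloor$. Then Assumption 2 holds, $n\le72M^2/\gamma$, and $b=K^2\gamma\le1$. The window has length $R\omega\gtrsim1+(\log M)/b$. If $K^2\gamma>c_2$, use App. F.2. $\blacksquare$

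## Appendix G. Proofs of Theorem 7 and Corollary 8

**Upper bound in Theorem 7.** Every algorithm has regret at most $GT$. The right side of (5) is nondecreasing in $C_T$ and $V_T$, so DOT-AS has regret $O(C(1+(\log\Lambda)/b))$.

For the remaining bound, let $L=\lceil2\log(2n)/b\rceil$. By (1), the product of $L$ consecutive matrices $Q_K^t$ is within $1/(2n)$ of $\mathbf J$, so it has no zero entry. Information can therefore pass from every learner to every other in any $L$ consecutive rounds. By forwarding all losses, the learners can play $x_{t-L}^*$ in each round $t>L$. Their regret is at most $GL(1+C)$.

**Lower bound in Theorem 7.** Put $n_0=72M_0^2$ and
$$M=\max\big\{M_0,\ \lfloor\min\{n,\Lambda\}^{1/4}\rfloor\big\}.$$
Since $n\ge n_0/\gamma^2$, the window of Lemma 6 has at most $n$ learners. Its length is at least a constant times $1+(\log\min\{n,\Lambda\})/b$. Shorten it to $T$ rounds if it is longer, call its length $L$, and repeat it periodically.

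Apply Lemma 5 with
$$N_1=\lceil C\rceil,\qquad N=\min\{N_1M,\lfloor T/L\rfloor\},\qquad\delta=\frac1{24M_0}.$$
We have $M\le M_0\Lambda\le3M_0V/C$. Hence $C_T\le4\delta C\le C$ and $V_T\le8\delta CM\le V$. It follows that
$$\mathcal R\gtrsim\frac{NL}M\gtrsim\min\{CL,\;T/M\}.$$
The term $CL$ is at least a constant times the claimed rate. So is $T/M$ when $M=M_0$. Otherwise, $M\le\Lambda^{1/4}$ and $\Lambda\ge4$. Using $V\le T$, we then have $\Lambda\le2\min\{1,b\}T/C$, and so
$$\frac TM\ge\frac{C\Lambda^{3/4}}{2\min\{1,b\}}\gtrsim C\Big(1+\frac{\log\Lambda}b\Big).\qquad\blacksquare$$

**Proof of Corollary 8.** Take the static network of App. F.2 with $M=\lfloor T^{1/(4a)}\rfloor$, and put $N_1=\lceil\sqrt T\rceil$. For large $T$, we have $M\ge M_0$ and $n^a\le N_1$.

Divide time into windows of length $L=\lceil300A\rceil$. Definition 1 and the proof of Lemma 5 apply unchanged when $K$ is replaced by $K_t$. By (14), a window with at most $c_1(\log M)/\sqrt\gamma$ consensus steps in total is $M$-deceptive.

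Suppose that there were $N_1M$ such windows. Lemma 5 with $\delta=1/2$ would give losses with $C_T\le N_1$ and
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{N_1L}{128}>2AN_1\ge A(n^a+C_T),$$
which is a contradiction. Hence all but $O(T^{3/4})$ of the $\lfloor T/L\rfloor$ windows contain more than $c_1(\log M)/\sqrt\gamma$ steps. Summing over these windows proves the claim. $\blacksquare$
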